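\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kt}{\widetilde{\mathcal{K}}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\n}{\nabla}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LK}{L^\infty_{\K}}
\newcommand{\lfr}{\lambda_{\mathrm{fr}}}
\newcommand{\lcor}{\lambda_{\mathrm{cor}}}
\newcommand{\ltwo}{\lambda_{L^2}}
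\newcommand{\Ustd}{U_{\mathrm{std}}}

\title{Exact Convergence Rates of Modified Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Langevin dynamics whose kinetic energy may be flat on open sets, as in adaptively restrained simulations. The generator is then not hypoelliptic, and the transition probabilities can keep a singular part at all times. Redon, Stoltz and Trstanova obtained exponential convergence in weighted $L^\infty$ spaces, at an unspecified rate, for smooth periodic potentials and nearly quadratic kinetic energies. We determine the optimal rate for every smooth normalizable kinetic energy and every confining weight, and show that it is positive exactly when the weight satisfies a Lyapunov inequality. The same holds for singular potentials and unbounded domains under mild growth conditions. In the original setting, the optimal rate for the weight $1+|p|^{2s}$ is the minimum of $2s\gamma/m_{\max}$ and the $L^2$ rate, where $\gamma$ is the friction and $m_{\max}$ the largest mass. Derivatives of all orders decay at this rate, with no smallness condition. As a consequence, the asymptotic variance of adaptively restrained dynamics is a smooth function of the restraining parameters over their whole range.
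\end{abstract}

\section{Introduction}

Many quantities of interest in molecular simulation are averages with respect to the canonical measure $\mu\propto\e^{-\beta H}$, where $H(q,p)=V(q)+U(p)$. They are commonly estimated along trajectories of the Langevin dynamics
\begin{equation}\label{eq:sde}
\left\{
\begin{aligned}
dq_t&=\n U(p_t)\,dt,\\
dp_t&=-\n V(q_t)\,dt-\gamma\n U(p_t)\,dt+\varsigma\,dW_t,
\end{aligned}
\right.
\qquad \varsigma=\sqrt{2\gamma/\beta},
\end{equation}
where $W$ is a standard Brownian motion in $\R^d$ and $\gamma,\beta>0$. The usual kinetic energy is $\Ustd(p)=p^TM^{-1}p/2$, with $M$ the mass matrix. Since the law of the positions under $\mu$ does not depend on $U$, other choices can be used to lower the cost of a simulation. In the adaptively restrained (AR) method \cite{AR}, the kinetic energy of a particle vanishes when its momentum is small. Slow particles then stop, and the forces between them need no update.

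The price of this modification is measured by the speed of convergence to equilibrium. Redon, Stoltz and Trstanova \cite{RST} studied it when $V$ is smooth and periodic and $\n U-\n\Ustd$ is bounded. Their main theorem states that, for $\K_s(p)=1+|p|^{2s}$ with $s\in\mathbb N^*$, there are $C,\lambda>0$ such that the semigroup $P_t$ of \eqref{eq:sde} satisfies
\begin{equation}\label{eq:RST}
\sup\frac{|P_tf-\mu(f)|}{\K_s}\le C\e^{-\lambda t}\sup\frac{|f|}{\K_s}.
\end{equation}
The rate comes from Harris' theorem and is not identified. Following \cite{Talay,Kopec}, they also obtain the decay of derivatives of $P_tf$, with a loss of regularity, provided that $\n U$ is sufficiently close to the gradient of a uniformly convex function. This gives a first order expansion of the asymptotic variance for small restraining parameters.

Later work on general kinetic energies has mostly taken place in $L^2(\mu)$. Stoltz and Trstanova \cite{ST} obtained there a rate of order at least $\min(\gamma,\gamma^{-1})$, Brigati and Stoltz \cite{BS} gave constructive estimates, and Chen, Grothaus and Pfohl \cite{CGP} allowed singular energies. These results concern initial laws with a density. They do not directly apply to a deterministic initial condition, because the law of the AR dynamics may never become absolutely continuous; accordingly, hypoellipticity is assumed in \cite[Section~2.2]{ST} for the study of time averages. For the quadratic kinetic energy, $L^2$ decay can be transferred to other weighted spaces \cite{GMM,MM}, singular potentials can be handled \cite{HM,CHSG}, and further derivative estimates are available \cite{YZ}. Singular potentials with a relativistic kinetic energy are treated in \cite{DNT}. In all of these cases the generator is hypoelliptic. For general non-reversible Markov chains, geometric ergodicity does not even imply a spectral gap in $L^2$ \cite{KM}.

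We improve \eqref{eq:RST} in three ways, none of which requires hypoellipticity.
\begin{enumerate}
\item We find the optimal rate. In the setting of \cite{RST} it is
\[
\min\{2s\gamma/m_{\max},\ \ltwo\},
\]
where $m_{\max}$ is the largest mass and $\ltwo$ is the optimal rate in $L^2(\mu)$ (Corollary~\ref{cor:poly}).
\item We remove the comparison with $\Ustd$. On the torus, Theorem~\ref{thm:main} gives the optimal rate for every smooth normalizable $U$ and every weight, with a necessary and sufficient condition for it to be positive. Under growth conditions, it also covers unbounded domains and singular potentials such as the Lennard-Jones potential.
\item In the setting of \cite{RST}, we show that derivatives of every order decay at the same rate, with no smallness condition and no loss of regularity (Theorem~\ref{thm:der}).
\end{enumerate}
These statements concern exponential rates; we do not estimate the prefactors.

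The main step is to show that the singular part of the transition probabilities disappears at least as fast as the semigroup decays in $L^2(\mu)$, up to the limit imposed by the weight. This part is carried by trajectories along which some component of the velocity $\n U(p_t)$ is constant, and the probability of such trajectories can be read from the autocorrelation of high frequency plane waves. The conclusion then follows from quasi-compactness, an approach developed for general Markov kernels in \cite{Wu,Hennion}.

Section~\ref{sec:model} describes the dynamics. The convergence results are stated in Section~\ref{sec:ergo} and applied to the asymptotic variance in Section~\ref{sec:var}. All proofs are in Section~\ref{sec:proofs}.

\section{Modified Langevin dynamics}\label{sec:model}

The position space $\D$ is a connected open subset of $\R^d$ or of the torus $(L\mathbb T)^d$. We write $x=(q,p)$ for the points of $\El=\D\times\R^d$. The following assumption is in force throughout.

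\begin{assumption}\label{ass:main}
The functions $V\in C^\infty(\D)$ and $U\in C^\infty(\R^d)$ satisfy $\e^{-\beta H}\in L^1(\El)$, and one of the following conditions holds.
\begin{itemize}
\item[\rm(P)] $\D=(L\mathbb T)^d$.
\item[\rm(S)] The sublevel sets of $H$ are compact subsets of $\El$, there are $C,\nu\ge1$ such that $|\n H|+|\n^2H|\le C(1+|H|)^\nu$, and $\Delta U-(\beta-\theta_0)|\n U|^2$ is bounded above for some $\theta_0\in(0,\beta)$.
\end{itemize}
\end{assumption}

In the periodic case (P), nothing is required of $U$ beyond smoothness and normalizability. The generator of \eqref{eq:sde} is
\[
\Lop=\n U\cdot\n_q-\n V\cdot\n_p+\gamma\left(-\n U\cdot\n_p+\beta^{-1}\Delta_p\right).
\]
As recalled in Section~\ref{sec:prelim}, the process $x_t=(q_t,p_t)$ does not explode and leaves the probability measure $\mu$ invariant. The adjoint $P_t^*$ of $P_t$ in $L^2(\mu)$ is conjugate, by the map $p\mapsto-p$, to the semigroup associated with the kinetic energy $U(-\,\cdot)$. We set
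\[
R_tf=P_tf-\mu(f),\qquad \langle f,g\rangle=\int_\El f\bar g\,d\mu .
\]
Some of our statements are specific to the setting of \cite{RST}, which is the following.

\begin{assumption}\label{ass:RST}
Condition {\rm(P)} holds and $\|\n U-\n\Ustd\|_{L^\infty}<\infty$.
\end{assumption}

\subsection{AR-Langevin dynamics}

Consider $N$ particles of masses $m_1,\dots,m_N$. Fix a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\omega=(K_{\min},K_{\max})$ with $K_{\min}<K_{\max}$, the AR kinetic energy is
\begin{equation}\label{eq:AR}
U_\omega(p)=\sum_{i=1}^N\frac{|p_i|^2}{2m_i}\left[1-\chi\left(\frac{|p_i|^2/(2m_i)-K_{\min}}{K_{\max}-K_{\min}}\right)\right].
\end{equation}
This is the function used in \cite{RST}, where $K_{\min}\ge0$. Allowing negative values makes the parameter set open. The function $U_\omega-\Ustd$ and all its derivatives in $(\omega,p)$ are bounded in $p$, locally uniformly in $\omega$. In particular, Assumption~\ref{ass:RST} holds on the torus. If $K_{\min}>0$ and a particle starts with $|p_i|^2<2m_iK_{\min}$, then for every $t$ it has a positive probability of not moving before time $t$. Thus $P_t(x,\cdot)$ has a singular part for all $t$.

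\section{Ergodicity of the modified Langevin dynamics}\label{sec:ergo}

A \emph{weight} is a continuous function $\K:\El\to[1,\infty)$ with compact sublevel sets and $\mu(\K)<\infty$. We denote by $\LK$ the space of complex Borel functions for which $\|f\|_\K=\sup_\El|f|/\K$ is finite. This is a true supremum, so that our estimates hold for every initial condition. For a normed space $X$ of functions, the optimal convergence rate is
\[
\lambda(X)=\sup\Big\{\lambda>0:\ \sup_{t\ge0}\e^{\lambda t}\|R_t\|_{\mathcal B(X)}<\infty\Big\},\qquad \ltwo=\lambda(L^2(\mu)).
\]
Here and below, $\sup\emptyset=0$. The \emph{Lyapunov rate} of a weight is
\[
a(\K)=\sup\big\{a>0:\ \exists C,\ \forall t\ge0,\ P_t\K\le C(\e^{-at}\K+1)\big\},
\]
and $a^*(\K)$ is defined in the same way from $P_t^*$. By It\^o's formula, $a(\K)\ge a$ if $\Lop\K'\le-a\K'+C$ for a smooth function $\K'$ comparable to $\K$. The \emph{correlation rate} is
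\[
\lcor=\sup\big\{\lambda>0:\ \langle R_tf,g\rangle=\mathrm O(\e^{-\lambda t})\text{ for all }f,g\in C_c^\infty(\El)\big\},
\]
where no uniformity in $f,g$ is required.

\subsection{Frozen directions}

For $\xi\in\R^d\setminus\{0\}$ and $c\in\R$, consider the event
\[
F_t(\xi,c)=\{\xi\cdot\n U(p_r)=c\ \text{ for all }r\in[0,t]\}.
\]
The \emph{freezing rate} is defined from the stationary process by
\[
\phi(t)=\sup_{\xi\ne0,\,c}\PP_\mu(F_t(\xi,c)),\qquad
\lfr=\sup\{\lambda>0:\ \phi(t)=\mathrm O(\e^{-\lambda t})\}.
\]
It is infinite for $\Ustd$. The frozen directions of a trajectory form the random subspace
\begin{equation}\label{eq:N}
\N_t=\{\xi:\ \xi\cdot\n U(p_r)\text{ is constant on }[0,t]\}
=\ker\int_0^t\big(\n U(p_r)-\n U(p_0)\big)^{\otimes2}dr .
\end{equation}
The next two lemmas take the place of hypoellipticity. They are proved in Sections~\ref{sec:smooth} and~\ref{sec:deg}. The total variation norm is normalized as the dual of the supremum norm.

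\begin{lemma}[Partial smoothing]\label{lem:smooth}
For all $x\in\El$ and $t>0$, the measure $\PP_x(x_t\in\cdot\,,\ \N_t=\{0\})$ is absolutely continuous, and
\[
\limsup_{y\to x}\|P_t(y,\cdot)-P_t(x,\cdot)\|_{\rm TV}\le2\,\PP_x(\N_t\ne\{0\}).
\]
\end{lemma}

\begin{lemma}[Degenerate trajectories]\label{lem:deg}
Let $\K$ be a weight and $0<\lambda<\min\{a(\K),\lfr\}$. There is $C$ such that
\[
\forall x\in\El,\ \forall n\in\mathbb N,\qquad \E_x\big[\K(x_n);\ \N_n\ne\{0\}\big]\le C\e^{-\lambda n}\K(x).
\]
\end{lemma}

\subsection{Convergence of the law}

Our main result is the following (see Section~\ref{sec:main} for the proof).

\begin{theorem}[Optimal rate of convergence]\label{thm:main}
Under Assumption~\ref{ass:main}, the following holds for every weight $\K$.
\begin{itemize}
\item[\rm(i)] $\lambda(\LK)=\min\{a(\K),\,\lcor,\,\lfr\}$.
\item[\rm(ii)] $\lambda(\LK)>0$ if and only if $a(\K)>0$. In that case, $\mu$ is the only invariant probability measure.
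\item[\rm(iii)] $\lambda(\LK)\ge\min\{a(\K),\ltwo\}$. Equality holds when $a^*(\K)\ge a(\K)$, in particular when $U$ and $\K$ are even in $p$.
\end{itemize}
\end{theorem}

The two corollaries below follow by computing Lyapunov rates, which is done in Section~\ref{sec:cor}. The first is the sharp form of \eqref{eq:RST}.

\begin{corollary}[Polynomial weights]\label{cor:poly}
Under Assumption~\ref{ass:RST}, for every real $s>0$,
\[
\lambda(L^\infty_{\K_s})=\lambda_s:=\min\left\{\frac{2s\gamma}{m_{\max}},\ \ltwo\right\}>0 .
\]
Thus \eqref{eq:RST} holds for all $\lambda<\lambda_s$ and fails for all $\lambda>\lambda_s$.
\end{corollary}

Every lower bound on the $L^2$ rate therefore carries over to \eqref{eq:RST}. For the AR kinetic energy, \cite[Theorem~2.3]{ST} gives $\ltwo\ge c\min(\gamma,\gamma^{-1})$ with $c>0$ independent of $\gamma$, so that $\lambda_s$ satisfies a bound of the same form.

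\begin{corollary}[Exponential weights]\label{cor:exp}
Let $0<\theta<\beta$, and suppose that one of the following holds.
\begin{itemize}
\item[\rm(a)] $\D=(L\mathbb T)^d$, and both $U$ and $(\beta-\theta)|\n U|^2-\Delta U$ tend to $+\infty$ at infinity.
\item[\rm(b)] $\n U-\n\Ustd$ and $\n^2U$ are bounded, $V$ has compact sublevel sets in $\D$, $|\n V|+|\n^2V|\le C(1+|V|)^\nu$ for some $C,\nu\ge1$, and $(1+|\n^2V|)/|\n V|^2\to0$ as $V\to\infty$.
\end{itemize}
Normalize $H$ to be nonnegative and let $\K=\e^{\theta H}$. Then $\lambda(\LK)=\ltwo>0$.
\end{corollary}

Case (a) contains $U(p)=\sum_iu(p_i)$ for any smooth $u$ equal to $|p_i|^\alpha$, $\alpha>1$, outside a ball. Case (b) contains the AR dynamics, with arbitrary parameters, of polynomially confined Lennard-Jones particles in dimension at least two; the last condition in (b) is checked for these potentials in \cite[Example~4.4]{HM}.

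\begin{remark}
Flat regions limit the speed of convergence. Suppose that $U$ is constant on a bounded domain $O$, and let $\ell_1(O)$ be the first Dirichlet eigenvalue of $-\Delta$ on $O$. Start from $p\in O$ and $|\n V(q)|<\varepsilon$, a set of positive measure since $V$ has a minimum. Until $p_t$ leaves $O$, it is a Brownian motion with constant drift $-\n V(q)$. The Cameron--Martin formula gives $\phi(t)\ge c_\varepsilon\exp(-\gamma\ell_1(O)t/\beta-\varepsilon^2t/(2\varsigma^2))$. Hence $\lfr\le\gamma\ell_1(O)/\beta$. For the AR dynamics, this upper bound is proportional to $\gamma/(\beta K_{\min})$.
\end{remark}

\begin{remark}
We do not use the minorization lemma of \cite{RST}. Its proof estimates the law of a Gaussian vector plus a bounded shift as if the shift were deterministic, although both depend on the same Brownian path. Corollary~\ref{cor:poly} gives an independent proof of \eqref{eq:RST}.
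\end{remark}

\subsection{Regularity results for the evolution semigroup}

Let $C^n_s$ be the space of $C^n$ functions for which $\|f\|_{C^n_s}=\sum_{|k|\le n}\|\partial^kf\|_{\K_s}$ is finite. The following result is proved in Section~\ref{sec:der}.

\begin{theorem}[Decay of derivatives]\label{thm:der}
Suppose that Assumption~\ref{ass:RST} holds. Let $n\ge1$ and $\ell\ge0$ be such that $|\partial^jU(p)|\le C(1+|p|)^\ell$ for $2\le|j|\le n+1$. For every $s>0$ and $\lambda<\lambda_s$, there is $C$ such that
\begin{equation}\label{eq:der}
\forall t\ge0,\ \forall f\in C^n_s,\qquad\|R_tf\|_{C^n_{s+\ell n}}\le C\e^{-\lambda t}\|f\|_{C^n_s}.
\end{equation}
When $\ell=0$, as is the case for the AR kinetic energy, $\lambda(C^n_s)=\lambda_s$.
\end{theorem}

The corresponding lemma of \cite{RST} requires in addition a bounded Hessian and the smallness condition mentioned in the introduction. Its rate depends on $n$, and its right-hand side involves more than $n$ derivatives of $f$.

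\section{Analysis of the statistical error}\label{sec:var}

Consider the AR dynamics on the torus, and let $\mathscr S$ be the space of smooth functions whose derivatives of all orders, including order zero, grow at most polynomially. For $A\in\mathscr S$, the asymptotic variance of the time average $t^{-1}\int_0^tA(x_r)\,dr$ is
\begin{equation}\label{eq:var}
\sigma_A^2(\omega)=2\int_\El\big(A-\mu_\omega(A)\big)\,\G_\omega A\,d\mu_\omega,\qquad\G_\omega=\int_0^\infty R^\omega_t\,dt,
\end{equation}
where the index $\omega$ refers to the kinetic energy \eqref{eq:AR}. An expansion to first order at $K_{\min}=0$ is given in \cite{RST} for $K_{\max}$ small enough. Theorem~\ref{thm:der} removes this restriction (see Section~\ref{sec:varproof}).

\begin{proposition}\label{prop:var}
For every real $A\in\mathscr S$, the function $\sigma_A^2$ is $C^\infty$ on $\{K_{\min}<K_{\max}\}$.
\end{proposition}

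The variance thus has an expansion to every order, jointly in both parameters, around every point with $0\le K_{\min}<K_{\max}$. We make no claim about the signs of the coefficients.

\section{Proofs of the results}\label{sec:proofs}

The letter $C$ denotes constants which may change from line to line.

\subsection{Preliminary results}\label{sec:prelim}

\paragraph{Well-posedness and time reversal.}
In case (P), let $Q_t$ be the semigroup of the elliptic diffusion $d\bar p_t=-\gamma\n U(\bar p_t)\,dt+\varsigma\,dW_t$. It is symmetric with respect to the probability measure $\kappa\propto\e^{-\beta U}dp$. It does not explode, because a complete weighted manifold of finite volume is stochastically complete \cite[Chapter~11]{Grigoryan}. The dynamics \eqref{eq:sde} is obtained from it by a Girsanov transformation with the bounded drift $-\n V(q+\int_0^t\n U(\bar p_r)\,dr)$, so it does not explode either. In case (S), the identity
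\begin{equation}\label{eq:expH}
\Lop\e^{\theta H}=\frac{\gamma\theta}{\beta}\big(\Delta U-(\beta-\theta)|\n U|^2\big)\e^{\theta H}
\end{equation}
gives $\Lop\e^{\theta_0H}\le c_0\e^{\theta_0H}$ for some $c_0\ge0$, which rules out explosion.

The description of the time reversal given in Section~\ref{sec:model} is classical for globally Lipschitz coefficients. Apply it after modifying $U$ and $V$ outside a compact set, restrict it to the paths which stay in this set, and let the set increase to $\El$. This proves it in our setting. The invariance of $\mu$ follows from $P_t^*1=1$.

For a continuous path $w$ with $w_0=0$, replacing $W$ by $w$ turns \eqref{eq:sde} into an ordinary differential equation for $(q,p-\varsigma w)$. Consequently, the set of pairs $(x,w)$ for which the solution exists on $[0,t]$ is open, and the solution is a $C^1$ function of $(x,w)$ there, for the uniform norm on paths.

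\paragraph{An equivalent weight.}
Let $0<\lambda<\alpha<a(\K)$. Choose an integer $m\ge1$ with $P_m\K\le\e^{-\alpha m}\K+C$, and set $\Kt=\sum_{j<m}\e^{\alpha j}P_j\K$. Then $\K\le\Kt\le C\K$ and $P_1\Kt\le\e^{-\alpha}\Kt+C$. There are therefore a compact set $\mathcal C$ and $C_0>0$ such that
\begin{equation}\label{eq:drift}
P_1\Kt\le\e^{-\lambda}\Kt+C_0\one_{\mathcal C}.
\end{equation}

\paragraph{Shifting the initial condition.}
We use a coupling by change of measure, in the spirit of \cite{ATW,GW}. Write $b(x)=-\n V(q)-\gamma\n U(p)$. For a trajectory started at $x$ and for $z=(z_q,z_p)\in\R^{2d}$, define $x^z_r=(q_r^z,p_r^z)$ and $h^z_r$ by
\begin{equation}\label{eq:shift}
\begin{gathered}
p^z_r=p_r+(1-r)_+z_p,\qquad q^z_r=q_0+z_q+\int_0^r\n U(p^z_{r'})\,dr',\\
\varsigma h^z_r=b(x^z_r)-b(x_r)+z_p\one_{r<1},
\end{gathered}
\end{equation}
and let $Z^z_t=\exp(\int_0^th^z_r\cdot dW_r-\frac12\int_0^t|h^z_r|^2dr)$. Then $dp^z_r=b(x^z_r)\,dr+\varsigma(dW_r-h^z_r\,dr)$.

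Let $\tau\le t$ be a stopping time up to which $x^z$ stays in $\El$, and assume that $\int_0^\tau|h_r^z|^2dr\le\Lambda$ for a constant $\Lambda$. By Girsanov's theorem and pathwise uniqueness, under $Z^z_\tau\,\PP_x$ the process $x^z$ agrees up to time $\tau$ with a solution of \eqref{eq:sde} started at $x+z$. Moreover, $\E_x(Z^z_\tau)^{\rho}\le\e^{|\rho(\rho-1)|\Lambda/2}$ for all $\rho\in\R$. Writing $1=(Z^z_\tau)^{\vartheta}(Z^z_\tau)^{-\vartheta}$ and using H\"older's inequality, we obtain, for $0<\vartheta<1$ and every Borel set $\Gamma$ of paths on $[0,t]$,
\begin{equation}\label{eq:harnack}
\PP_x(\tau=t,\ x^z\in\Gamma)\le C_{\Lambda,\vartheta}\,\PP_{x+z}(\Gamma)^\vartheta .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{sec:smooth}

Let $\Phi(x,w)$ be the solution at time $t$. We first show that, if $\N_t=\{0\}$ along this solution, then $D_w\Phi(x,w)$ maps the Cameron--Martin space onto $\R^{2d}$. The variation in the direction $v$ starts from $0$ and solves
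\[
\dot{\delta q}=\n^2U\,\delta p,\qquad\dot{\delta p}=-\n^2V\,\delta q-\gamma\n^2U\,\delta p+\varsigma\dot v .
\]
Let $(\xi_t,\eta_t)$ be orthogonal to the range, and solve backwards the adjoint system
\[
\dot\xi=\n^2V\,\eta,\qquad\dot\eta=-\n^2U\,(\xi-\gamma\eta).
\]
Since $\frac{d}{dr}(\xi\cdot\delta q+\eta\cdot\delta p)=\varsigma\,\eta\cdot\dot v$, we have $\int_0^t\eta\cdot\dot v\,dr=0$ for every $v$, so that $\eta\equiv0$. Then $\xi$ is constant and $\n^2U(p_r)\xi=0$ on $[0,t]$. In other words, $p_r$ stays in the critical set of the smooth function $\xi\cdot\n U$. By Sard's theorem, the continuous function $r\mapsto\xi\cdot\n U(p_r)$ takes its values in a null set, and is therefore constant. Hence $\xi\in\N_t=\{0\}$, as claimed.

The rest is a known argument on the convergence in variation of image measures \cite{ABP}, used for ergodicity in \cite{Kulik}. We recall it. Let $(w_j)$ be an orthonormal basis of the Cameron--Martin space. For the initial condition $x$, split the event $G=\{\N_t=\{0\}\}$ into countably many disjoint Borel sets $G_I$, indexed by sets $I$ of $2d$ integers, such that $(D_w\Phi(x,w)w_j)_{j\in I}$ is a basis for $w\in G_I$. Write $W=W'+\sum_{j\in I}g_jw_j$, where $g$ is a standard Gaussian vector independent of $W'$. Fix $W'$, let $\Phi_y(g)=\Phi(y,W)$, and let $\rho(g)$ be the Gaussian density multiplied by $\one_{G_I}$.

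The function $\rho$ vanishes outside the open set on which $\Phi_x$ is a local diffeomorphism, and $\Phi_y\to\Phi_x$ in $C^1_{\rm loc}$ on this set as $y\to x$. We claim that $(\Phi_x)_*\rho$ is absolutely continuous and that $(\Phi_y)_*\rho\to(\Phi_x)_*\rho$ in total variation. Taking image measures contracts this norm. By $L^1$ approximation and a partition of unity, we may therefore assume that $\rho$ is continuous and supported in a small ball, on which $\Phi_y$ is a diffeomorphism for all $y$ close to $x$. The claim then follows from the change of variables formula.

Now integrate over $W'$ and sum over $I$, using dominated convergence. The image of $\one_G\PP$ by $\Phi(x,\cdot)$ is absolutely continuous, and it is the limit in total variation of the images by $\Phi(y,\cdot)$. The images of $\one_{G^c}\PP$ have mass $\PP_x(\N_t\ne\{0\})$, which gives the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:deg}}\label{sec:deg}

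We prove the estimate with an additional factor polynomial in $n$. This is enough, since $\lambda$ can be slightly increased. Let $\Kt$ and $\mathcal C$ be as in \eqref{eq:drift}. We write $F_t=F_t(\xi,c)$; all constants are independent of $(\xi,c)$.

\subsubsection{From the stationary process to a given initial condition}

We first show that
\begin{equation}\label{eq:local}
\sup_{x\in\mathcal C}\PP_x(F_t)\le C\e^{-\lambda t}.
\end{equation}
Fix $\vartheta\in(0,1)$ with $\vartheta\lfr>\lambda$. It suffices to consider large $t$.

\paragraph{Case (P).}
In \eqref{eq:shift}, take $z_p=0$ and $|z_q|\le t^{-1/2}$. The momenta are unchanged, and $|h^z_r|\le C|z_q|$ because $\n V$ is Lipschitz. Hence \eqref{eq:harnack} applies with $\tau=t$ and with $\Lambda$ independent of $t$, and gives $\PP_{q,p}(F_t)^{1/\vartheta}\le C\,\PP_{q+z_q,p}(F_t)$. Let $\bar\mu$ be the position marginal of $\mu$, whose density is bounded below. Averaging over $z_q$, we find, for all $(q,p)$,
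\[
\PP_{q,p}(F_t)\le Ct^{d/2}g(p)^\vartheta,\qquad g(p)=\int_\D\PP_{q',p}(F_t)\,\bar\mu(dq'),\qquad\kappa(g)\le\phi(t).
\]
The Girsanov density which relates $p$ to $\bar p$ on $[0,1]$ has moments of all orders, uniformly in $x$. H\"older's inequality therefore gives $\E_x[g(p_1)^\vartheta]\le C\,(Q_1g(p))^\vartheta$. Next, $(r,p)\mapsto Q_rg(p)$ is a nonnegative solution of a uniformly parabolic equation with smooth coefficients. For each ball $B$, the parabolic Harnack inequality \cite{Moser} and the invariance of $\kappa$ yield
\[
\sup_BQ_1g\le C_B\inf_BQ_2g\le C_B\,\kappa(g)/\kappa(B).
\]
By the Markov property, $\PP_x(F_{t+1})\le\E_x[\PP_{x_1}(F_t)]\le Ct^{d/2}\phi(t)^\vartheta$ for $x\in\mathcal C$. This proves \eqref{eq:local}.

\paragraph{Case (S).}
Let $E=(c_0+\lambda)/\theta_0$, and let $T$ be the first time $r$ at which $H(x_r)\ge Et$. Since $\e^{\theta_0H(x_r)-c_0r}$ is a supermartingale, $\PP_x(T\le t)\le C\e^{-\lambda t}$ on $\mathcal C$.

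On $\{H\le2Et\}$ we have $|\n H|+|\n^2H|\le Ct^\nu$. For large $t$, this compact set therefore contains every ball of radius $t^{-\nu}$ centered in $\{H\le Et\}$. If $|z|\le t^{-2\nu-1}$ and $r\le\tau:=T\wedge t$, we obtain successively
\[
|p^z_r-p_r|\le|z|\one_{r<1},\qquad|q^z_r-q_r|\le Ct^\nu|z|\le Ct^{-\nu-1},\qquad|h^z_r|\le C/t .
\]
Hence \eqref{eq:harnack} applies with $\Lambda=1$ for large $t$. Let $\Gamma$ be the set of paths with $\xi\cdot\n U(p_r)=c$ on $[1,t]$. Since $p^z_r=p_r$ for $r\ge1$, the event $F_t$ implies $x^z\in\Gamma$. By stationarity, $\PP_\mu(\Gamma)\le\phi(t-1)$. The density of $\mu$ is bounded below near $\mathcal C$, so that averaging over $z$ gives
\[
\PP_x(F_t)\le C\e^{-\lambda t}+Ct^{2d(2\nu+1)}\phi(t-1)^\vartheta,\qquad x\in\mathcal C .
\]
This proves \eqref{eq:local} again.

\subsubsection{Weighted estimate for one direction}

Let $Sf(x)=\E_x[f(x_1);F_1]$. Then $0\le S\le P_1$, and $S^nf(x)=\E_x[f(x_n);F_n]$ for $n\ge1$. We have $S^n1\le C\e^{-\lambda n}\Kt$ by induction on $n$. Indeed, this follows from \eqref{eq:local} on $\mathcal C$, and from $S^{n+1}1\le P_1S^n1$ and \eqref{eq:drift} outside $\mathcal C$. Using \eqref{eq:drift} once more, $S^{n+1}\Kt\le\e^{-\lambda}S^n\Kt+C_0S^n1$. Therefore
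\begin{equation}\label{eq:onedir}
\E_x[\K(x_n);F_n(\xi,c)]\le C(n+1)\e^{-\lambda n}\K(x).
\end{equation}

\subsubsection{All directions at once}

The subspaces $\R^d=\N_0\supset\N_1\supset\cdots$ decrease. On $\{\N_n\ne\{0\}\}$, the set $J$ of indices $j\in\{1,\dots,n\}$ with $\N_j\ne\N_{j-1}$ thus has at most $d-1$ elements. There are at most $(n+1)^{d-1}$ such sets. Fix one of them. It splits $[0,n]$ into the unit intervals $[j-1,j]$, $j\in J$, and at most $d$ intervals $[i,j]$ with $\N_i=\N_j\ne\{0\}$, of total length at least $n-d+1$.

By \eqref{eq:N}, on $\{\N_i\ne\{0\}\}$ we can choose a nonzero $\xi\in\N_i$ which is measurable with respect to the past $\mathscr F_i$; take for instance the first nonzero projection of a basis vector. If $\N_j=\N_i$, then $\xi\cdot\n U(p_r)=\xi\cdot\n U(p_i)$ on $[i,j]$. Since \eqref{eq:onedir} is uniform in $(\xi,c)$, the Markov property gives
\[
\E_x\big[\K(x_j);\ \N_j=\N_i\ne\{0\}\,\big|\,\mathscr F_i\big]\le C(n+1)\e^{-\lambda(j-i)}\K(x_i).
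\]
On the unit intervals we use $P_1\K\le C\K$. Conditioning successively and summing over $J$, we conclude that $\E_x[\K(x_n);\N_n\ne\{0\}]\le C(n+1)^{2d}\e^{-\lambda n}\K(x)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We begin with the upper bound in (i). For the lower bound, we locate the essential spectrum of $R_1$ on $\LK$, and then its eigenvalues. Assertions (ii) and (iii) are treated last.

\subsubsection{Upper bounds on the rates}

\begin{lemma}\label{lem:upper}
Let $X$ be $L^2(\mu)$, $\LK$ or, under Assumption~\ref{ass:RST}, $C^n_s$. Then $\lambda(X)\le\min\{\lcor,\lfr\}$. Moreover, $\lambda(\LK)\le a(\K)$ and $\lambda(C^n_s)\le a(\K_s)$.
\end{lemma}

\begin{proof}
The last two inequalities follow by applying $R_t$ to $\K$ and to $(1+|p|^2)^s$. The bound by $\lcor$ is clear. For the bound by $\lfr$, let $e_k(q)=\e^{\mathrm ik\cdot q}$ with $k\in(2\pi/L)\mathbb Z^d$, taking $L=1$ if $\D\subset\R^d$. We show, by a variant of Wiener's argument for detecting atoms, that
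\begin{equation}\label{eq:fejer}
\phi(t)\le m(t):=\limsup_{|k|\to\infty}|\langle R_te_k,e_k\rangle| .
\end{equation}
Let $X_t=\int_0^t\n U(p_r)\,dr$. We have $\langle R_te_k,e_k\rangle=\E_\mu\e^{\mathrm ik\cdot X_t}-|\mu(e_k)|^2$, and $\mu(e_k)\to0$ by the Riemann--Lebesgue lemma. Fix $\xi\ne0$ and $c$. Dirichlet's approximation theorem provides integers $n_l\to\infty$ and lattice vectors $k_l$ with $k_l-n_l\xi\to0$. Put $Y_l=k_l\cdot X_t-n_lct$. On $F_t(\xi,c)$, we have $Y_l=(k_l-n_l\xi)\cdot X_t\to0$. For each integer $J\ge1$, Fatou's lemma and the expansion of the square give
\[
\PP_\mu(F_t(\xi,c))\le\liminf_{l\to\infty}\E_\mu\Big|\frac1J\sum_{j=1}^J\e^{\mathrm ijY_l}\Big|^2\le\frac1J+m(t).
\]
This proves \eqref{eq:fejer}.

It remains to see that $m(t)\le C\|R_t\|_{\mathcal B(X)}$. This is immediate for $L^2(\mu)$ and $\LK$. For $C^n_s$ and $k\neq0$, we have $\|e_k\|_{C^n_s}\le C|k|^n$, while $n$ integrations by parts in $q$ give $|\langle u,e_k\rangle|\le C|k|^{-n}\|u\|_{C^n_s}$.
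\end{proof}

\subsubsection{The essential spectrum}\label{sec:ess}

Let $0<\lambda<\min\{a(\K),\lfr\}$, and let $L^\infty$ be the space of bounded Borel functions with the supremum norm. Fix $n\ge1$. By Lemmas~\ref{lem:smooth} and~\ref{lem:deg}, each $x$ has a neighborhood on which
\[
\|P_n(y,\cdot)-P_n(x,\cdot)\|_{\rm TV}\le C\e^{-\lambda n}\K(y),
\]
with $C$ independent of $x$ and $n$. Cover the compact set $\{\K\le\e^{\lambda n}\}$ by finitely many of these neighborhoods, associated with points $x^i$, and replace them by disjoint Borel subsets $O_i$ with the same union. Outside this union, $|P_nf|\le\e^{-\lambda n}\K\|f\|_{L^\infty}$. The finite rank operator $T_nf=\sum_iP_nf(x^i)\one_{O_i}$ therefore satisfies
\begin{equation}\label{eq:finrank}
\|P_n-T_n\|_{L^\infty\to\LK}\le C\e^{-\lambda n}.
\end{equation}
This also holds for $n=0$, with $T_0=0$.

To treat unbounded functions we use a splitting as in \cite{GMM}. Write $P_1=\mathcal A+\mathcal A'$, with $\mathcal A=\one_{\mathcal C}P_1$ and $\mathcal A'=\one_{\mathcal C^c}P_1$. By \eqref{eq:drift}, $\mathcal A$ is bounded from $\LK$ to $L^\infty$, and $\|(\mathcal A')^j\|_{\mathcal B(\LK)}\le C\e^{-\lambda j}$. The identity
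\[
P_n=(\mathcal A')^n+\sum_{j=0}^{n-1}P_j\,\mathcal A\,(\mathcal A')^{n-1-j}
\]
and \eqref{eq:finrank} show that $P_n$, and hence $R_1^n=R_n$, is within distance $C(n+1)\e^{-\lambda n}$ of a finite rank operator on $\LK$. By Nussbaum's formula \cite{Nussbaum}, the essential spectral radius of $R_1$ is at most $\e^{-\lambda}$. This means that its spectrum in $\{|\zeta|>\e^{-\lambda}\}$ consists of isolated eigenvalues of finite algebraic multiplicity.

If $R_1u=\zeta_0u$ with $\zeta_0\ne0$, then $\mu(u)=0$ by invariance of $\mu$, so that
\begin{equation}\label{eq:eig}
P_nu=\zeta_0^nu,\qquad n\ge0 .
\end{equation}

\subsubsection{Proof of (i)}

Assume in addition that $\lambda<\lcor$. Suppose that $\zeta_0$ is an eigenvalue with $|\zeta_0|>\e^{-\lambda}$. Let $u\ne0$ be an eigenfunction, and let $\Pi$ be the Riesz projection at $\zeta_0$.

For $f,g\in C_c^\infty(\El)$, the series $\sum_{n\ge0}\zeta^{-n-1}\langle R_1^nf,g\rangle$ is holomorphic in $\{|\zeta|>\e^{-\lambda}\}$. It equals $\langle(\zeta-R_1)^{-1}f,g\rangle$ on the part of the resolvent set which lies in this region, because that part is connected. Integrating around $\zeta_0$, we get $\langle\Pi f,g\rangle=0$.

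On the unbounded component of the resolvent set, the resolvent is a norm limit of polynomials in $R_1$. So is $\Pi$. It follows that $f\mapsto\langle\Pi f,g\rangle$ is integration against a complex measure $\pi$ with $\int\K\,d|\pi|<\infty$, since such measures form a closed subspace of the dual of $\LK$. This measure annihilates $C_c^\infty(\El)$, so it is zero. Taking $f=u$, we get $\langle u,g\rangle=0$ for all $g\in C_c^\infty(\El)$. Thus $u=0$ almost everywhere. By \eqref{eq:eig} and Lemmas~\ref{lem:smooth} and~\ref{lem:deg}, for every $x$,
\[
|\zeta_0|^n|u(x)|=\big|\E_x[u(x_n);\N_n\ne\{0\}]\big|\le C\e^{-\lambda n}\|u\|_\K\,\K(x).
\]
Letting $n\to\infty$ gives $u=0$ everywhere, a contradiction.

The spectral radius of $R_1$ is therefore at most $\e^{-\lambda}$. Since $P_t$ is bounded on $\LK$ uniformly in $t$, we obtain $\lambda(\LK)\ge\lambda$. Together with Lemma~\ref{lem:upper}, this proves (i).

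\subsubsection{Proof of (ii)}

The necessity of $a(\K)>0$ is contained in (i). For its sufficiency we need a controllability property.

\begin{lemma}\label{lem:control}
There is $\delta>0$ with the following property. Let $(q,p)\in\El$, $p'\in\R^d$ and $|v|<\delta$, with $q+[0,1]v\subset\D$. There are continuous driving paths for which the solution started at $(q,p)$ exists on $[0,1]$, $\N_1=\{0\}$, $p_1=p'$, and $q_1$ is arbitrarily close to $q+v$.
\end{lemma}

\begin{proof}
The origin is interior to the convex hull of $\n U(\R^d)$. Otherwise $\xi\cdot\n U\ge0$ for some $\xi\ne0$, so that $\e^{-\beta U}$ is positive and monotone on every line parallel to $\xi$, and cannot be integrable. There are therefore points $p^1,\dots,p^m$ such that the convex hull of the $\n U(p^j)$ contains a ball $B(0,\delta)$.

Write $v=\sum_j\alpha_j\n U(p^j)$ as a convex combination. Take a step function on $[0,1]$ which cycles rapidly through the $p^j$, with time fractions $\alpha_j$. Modify it on a set of small measure, within a fixed ball, into a continuous path $(p_r)$ from $p$ to $p'$ which visits every $p^j$. Then $q_r=q+\int_0^r\n U(p_{r'})\,dr'$ is uniformly close to $q+rv$, and in particular stays in $\D$. We have $\N_1=\{0\}$ because the $\n U(p^j)$ lie in no affine hyperplane. The momentum equation determines the driving path.
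\end{proof}

Assume that $a(\K)>0$. We first prove that $\lfr>0$. By Lemma~\ref{lem:control} with $v=0$, and because the Wiener measure has full support, $\PP_x(\N_1=\{0\})>0$ for every $x$. By \eqref{eq:N}, the condition $\N_1=\{0\}$ is open in $(x,w)$, so this probability is lower semicontinuous in $x$. Take any $\lambda\in(0,a(\K))$ in \eqref{eq:drift}. The probability is then bounded below by some $\varepsilon>0$ on $\mathcal C$. The operator $\widehat Sf(x)=\E_x[f(x_1);\N_1\ne\{0\}]$ thus satisfies
\[
\widehat S\big(C_0/\varepsilon+\Kt\big)\le C_0/\varepsilon+\e^{-\lambda}\Kt\le\rho\,\big(C_0/\varepsilon+\Kt\big),\qquad\rho=\frac{C_0/\varepsilon+\e^{-\lambda}}{C_0/\varepsilon+1}<1 .
\]
Hence $\phi(n)\le\mu(\widehat S^n1)\le C\rho^n$. Since $\phi$ is nonincreasing, $\lfr>0$.

Section~\ref{sec:ess} now applies with some $\lambda>0$, and it remains to exclude eigenvalues with $|\zeta_0|\ge1$. Let $u$ be a corresponding eigenfunction. By \eqref{eq:eig}, $|u|\le\|u\|_\K\,P_n\K$ for all $n$, so $u$ is bounded. It is also continuous, because
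\[
\limsup_{y\to x}|u(y)-u(x)|\le2\|u\|_{L^\infty}\PP_x(\N_n\ne\{0\})\xrightarrow[n\to\infty]{}0 .
\]
Next, $\E_\mu|u(x_1)-\zeta_0u(x_0)|^2=(1-|\zeta_0|^2)\mu(|u|^2)\le0$. By continuity, $u(x_1)=\zeta_0u(x_0)$ for every initial condition and every driving path for which the solution exists on $[0,1]$. Lemma~\ref{lem:control} gives $u(q+v,p')=\zeta_0u(q,p)$ for all $p'$ and all small $v$. Thus $u$ is locally constant, hence constant, and $\mu(u)=0$ forces $u=0$.

The spectral radius of $R_1$ is therefore less than one, and $\lambda(\LK)>0$. Finally, $P_tf\to\mu(f)$ pointwise for bounded $f$, which implies uniqueness of the invariant probability measure.

\subsubsection{Proof of (iii)}

The inequality follows from (i) and from Lemma~\ref{lem:upper} with $X=L^2(\mu)$. Suppose that $a^*(\K)\ge a(\K)$. The rates $\lcor$ and $\lfr$ are unchanged by time reversal. By (i), applied to the reversed dynamics, $R_t^*$ decays on $\LK$ with a rate at least $\lambda(\LK)$.

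Let $0<\lambda<\lambda(\LK)$. The operator $f\mapsto\K^{-1}R_t(\K f)$ has norm at most $C\e^{-\lambda t}$ on $L^\infty(\K^2\mu)$ and, by duality, on $L^1(\K^2\mu)$. By the Riesz--Thorin theorem, the same bound holds on $L^2(\K^2\mu)$. This is the bound $\|R_t\|_{\mathcal B(L^2(\mu))}\le C\e^{-\lambda t}$. Hence $\lambda(\LK)\le\ltwo$, which completes the proof since $\lambda(\LK)\le a(\K)$. \qed

\subsection{Proofs of Corollaries~\ref{cor:poly} and~\ref{cor:exp}}\label{sec:cor}

Under Assumption~\ref{ass:RST}, the drift $b(x)+\gamma M^{-1}p$ is bounded. Hence
\begin{equation}\label{eq:OU}
p_t=\e^{-\gamma tM^{-1}}p_0+Y_t,
\end{equation}
where $Y$ is the sum of a uniformly bounded process and an Ornstein--Uhlenbeck process started at $0$. All moments of $Y_t$ and of $\sup_{r\le1}|Y_r|$ are bounded uniformly in $t$ and $x$. It follows that $P_t\K_s\le C(\e^{-2s\gamma t/m_{\max}}\K_s+1)$. When $p\to\infty$ along an eigenvector of $M$ with eigenvalue $m_{\max}$, the ratio $P_t\K_s/\K_s$ tends to $\e^{-2s\gamma t/m_{\max}}$. Thus $a(\K_s)=2s\gamma/m_{\max}$. The same holds for $a^*(\K_s)$, because $U(-\,\cdot)$ also satisfies Assumption~\ref{ass:RST}. Corollary~\ref{cor:poly} now follows from Theorem~\ref{thm:main}.

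The hypotheses of Corollary~\ref{cor:exp} are also invariant under $U\mapsto U(-\,\cdot)$. It therefore suffices to prove that $a(\K)=\infty$. The integrability of $\K$ is then automatic, by letting $t\to\infty$ and then $j\to\infty$ in $\mu(\K\wedge j)\le\mu(P_t\K\wedge j)$. In case (a), the claim follows from \eqref{eq:expH}.

In case (b), condition (S) holds. We use a bounded version of the correction introduced in \cite{HM}. Fix $\Lambda\ge1$ and $\varepsilon\in(0,1)$. Let $g:\R\to[0,\Lambda]$ be smooth, zero on $(-\infty,E]$, equal to $\Lambda$ near $+\infty$, and such that $|g'|\le\varepsilon/2$. For $E$ large, the vector field $G=g(V)\n V/|\n V|^2$ satisfies $|G|+|\n G|\le\varepsilon$. Set $\psi=\arctan(G\cdot p)$. Since $G\cdot\n V=g(V)$ and $|\n U|\le C(1+|p|)$,
\[
|\n_p\psi|\le1,\qquad\Lop\psi\le-\frac{g(V)}{1+|p|^2}+C\varepsilon(1+|p|^2).
\]
The function $\K'=\e^{\theta(H+\psi)}$ is comparable to $\K$. For $\varepsilon$ small enough,
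\[
\frac{\Lop\K'}{\theta\K'}=-\gamma|\n U|^2+\frac\gamma\beta\Delta U+\frac{\gamma\theta}{\beta}|\n U+\n_p\psi|^2+\Lop\psi\le C-c(1+|p|^2)-\frac{g(V)}{1+|p|^2},
\]
with $c\in(0,1)$ and $C$ independent of $\Lambda$. Outside a compact set, either $g(V)=\Lambda$ or $|p|^2\ge\Lambda$, and the right-hand side is then at most $C-c\sqrt\Lambda$. Since $\Lambda$ is arbitrary, $a(\K)=\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:der}}\label{sec:der}

\subsubsection{Estimates on a unit time interval}

Use \eqref{eq:shift} with $|z|\le1$ and $t\le1$. By Assumption~\ref{ass:RST}, $h^z$ is bounded by a constant independent of $x$ and $z$. For $f\in C^n_s$, we therefore have
\begin{equation}\label{eq:rep}
P_tf(x+z)=\E_x\big[Z^z_tf(x^z_t)\big],
\end{equation}
and all moments of $Z^z_t$ are uniformly bounded. Let $\Xi=1+\sup_{r\le1}|p_r|$. By \eqref{eq:OU}, $\|\Xi\|_{L^\rho}\le C_\rho(1+|p|)$ for every $\rho<\infty$.

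For $1\le m\le n$, the derivatives of order $m$ of $x^z_r$ and $h^z_r$ with respect to $z$ are bounded by $C\,\Xi^{\ell m}$. By the Burkholder--Davis--Gundy inequality and dominated convergence, $z\mapsto\log Z^z_t$ is $C^n$ with values in every $L^\rho$, and its derivatives of order $m$ have norm at most $C_\rho(1+|p|)^{\ell m}$. By H\"older's inequality, the same holds for $Z^z_t$. We may thus differentiate \eqref{eq:rep}. We find that $P_tf$ is $C^n$ and that, for $|k|\le n$,
\[
\partial^kP_tf(x)=\sum_{|j|\le|k|}\E_x\big[\Theta^{k,j}_t\,\partial^jf(x_t)\big],\qquad\|\Theta^{k,j}_t\|_{L^2}\le C(1+|p|)^{\ell|k|}.
\]

This formula simplifies in two situations. First, $p^z_1=p_1$, so that only derivatives of $f$ in $q$ occur when $t=1$. Second, if $z_p=0$, then $x^z_r=x_r+(z_q,0)$ and $\varsigma h^z_r=\n V(q_r)-\n V(q_r+z_q)$. For a derivative in $q$ alone, the term of highest order is therefore exactly $P_t\partial_q^kf$, and the other coefficients are bounded in $L^2$ uniformly in $x$. Since $\|\K_s(p_t)\|_{L^2}\le C\K_s(p)$, the Cauchy--Schwarz inequality gives, for every $s>0$,
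\begin{align}
\|P_tf\|_{C^n_{s+\ell n/2}}&\le C\|f\|_{C^n_s},&&0\le t\le1,\label{eq:D1}\\
\|P_1f\|_{C^n_{s+\ell n/2}}&\le C\sum_{|j|\le n}\|\partial_q^jf\|_{\K_s},\label{eq:D2}\\
\|\partial_q^kP_1f-P_1\partial_q^kf\|_{\K_s}&\le C\sum_{|j|<|k|}\|\partial_q^jf\|_{\K_s},&&|k|\le n.\label{eq:D3}
\end{align}
The last two estimates hold for every $C^n$ function whose derivatives up to order $n$ grow at most polynomially. By \eqref{eq:D1}, the semigroup preserves this class.

\subsubsection{Long time estimates}

Let $0<\lambda<\lambda_s$ and $u_m=R_mf$ for $m\in\mathbb N$. We show by induction on $|k|\le n$ that
\begin{equation}\label{eq:qder}
\|\partial_q^ku_m\|_{\K_s}\le C(1+m)^{|k|}\e^{-\lambda m}\|f\|_{C^n_s}.
\end{equation}
For $k=0$, this is Corollary~\ref{cor:poly}. For $|k|\ge1$, let $v_m=\partial_q^ku_m$ and $g_m=v_{m+1}-P_1v_m$. By \eqref{eq:D3} and the induction hypothesis, $\|g_m\|_{\K_s}\le C(1+m)^{|k|-1}\e^{-\lambda m}\|f\|_{C^n_s}$. Duhamel's formula reads
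\[
v_m=\mu(v_m)+R_mv_0+\sum_{i=0}^{m-1}R_{m-1-i}\,g_i .
\]
Integration by parts on the torus gives $|\mu(v_m)|\le C\|u_m\|_{\K_s}$. Applying Corollary~\ref{cor:poly} to each term proves \eqref{eq:qder}.

For $t\ge1$, write $t=m+1+r$ with $0\le r<1$, so that $R_tf=P_rP_1u_m$. We combine \eqref{eq:qder}, \eqref{eq:D2} and \eqref{eq:D1}, and absorb the polynomial factor by starting from a slightly larger $\lambda$. This gives \eqref{eq:der}. For $t\le1$, \eqref{eq:D1} suffices.

When $\ell=0$, we have shown that $\lambda(C^n_s)\ge\lambda_s$. Lemma~\ref{lem:upper} and Theorem~\ref{thm:main}(i) give $\lambda(C^n_s)\le\lambda(L^\infty_{\K_s})=\lambda_s$. \qed

\subsection{Proof of Proposition~\ref{prop:var}}\label{sec:varproof}

\subsubsection{Uniformity with respect to the parameters}

Fix $\omega_0$, $s>0$ and $0<\lambda<\lambda_s(\omega_0)$. The solution map is $C^1$ jointly in $(x,\omega,w)$. The proof of Lemma~\ref{lem:smooth} therefore applies with $(y,\omega)\to(x,\omega_0)$ in place of $y\to x$. For each $m$, the covering argument then gives \eqref{eq:finrank} for $P^\omega_m$, with the same operator $T_m$ for all $\omega$ in a neighborhood of $\omega_0$. This neighborhood depends on $m$, but the constant does not. Comparing with $P_m^{\omega_0}$ and using Corollary~\ref{cor:poly}, we obtain on this neighborhood
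\[
\|P^\omega_mg-\mu_{\omega_0}(g)\|_{\K_s}\le C\e^{-\lambda m}\|g\|_{L^\infty}.
\]

The bounds which follow from \eqref{eq:OU} are locally uniform in $\omega$. If $|f|\le\K_s$, we can thus write $P^\omega_mf=f_1+f_2$ with $|f_1|\le C$ and $|f_2|\le C\e^{-\lambda m}\K_s$. Hence $\|P^\omega_{2m}f-\mu_{\omega_0}(f_1)\|_{\K_s}\le C\e^{-\lambda m}$. For a fixed large $m$ and for $\omega$ near $\omega_0$, the operator $P^\omega_{2m}$ therefore has norm at most $1/2$ on the quotient of $L^\infty_{\K_s}$ by the constants. As $\mu_\omega(\K_s)$ is locally bounded, \eqref{eq:RST} holds with constants which are uniform near $\omega_0$.

The proof of \eqref{eq:der} uses only this estimate and bounds on the coefficients. We conclude that $\G_\omega$ is bounded on each $C^n_s$, locally uniformly in $\omega$.

\subsubsection{Differentiation of the Poisson equation}

We work modulo constants, which are annihilated by $\Lop_\omega$ and $\G_\omega$. The operators $P_t^\omega$ and $\G_\omega$ preserve $\mathscr S$. On this space, It\^o's formula gives $\partial_tP^\omega_t=\Lop_\omega P^\omega_t=P^\omega_t\Lop_\omega$, and hence $\Lop_\omega\G_\omega=\G_\omega\Lop_\omega=-\mathrm{Id}$. For any family $(f_\omega)$ in $\mathscr S$, it follows that
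\begin{equation}\label{eq:res}
\G_{\omega'}f_{\omega'}-\G_\omega f_\omega=\G_{\omega'}\big[f_{\omega'}-f_\omega+(\Lop_{\omega'}-\Lop_\omega)\G_\omega f_\omega\big].
\end{equation}
The operator $\Lop_{\omega'}-\Lop_\omega=\n(U_{\omega'}-U_\omega)\cdot(\n_q-\gamma\n_p)$, from $C^{n+1}_s$ to $C^n_s$, depends smoothly on $\omega'$.

Say that $(f_\omega)$ is of class $C^m$ if, for every $n$, there is $s$ such that $\omega\mapsto f_\omega$ is $C^m$ with values in $C^n_s/\mathbb C$. By \eqref{eq:res} and the uniform bounds, $(\G_\omega f_\omega)$ is of class $C^0$ when $(f_\omega)$ is. Taking difference quotients in \eqref{eq:res} and using this continuity, we see that it is of class $C^1$ when $(f_\omega)$ is, with
\[
\partial_\omega(\G_\omega f_\omega)=\G_\omega\big[\partial_\omega f_\omega+(\partial_\omega\Lop_\omega)\G_\omega f_\omega\big].
\]
By induction, this formula shows that every class $C^m$ is preserved. In particular, $(\G_\omega A)$ is of class $C^m$ for all $m$.

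Finally, $\omega\mapsto U_\omega-\Ustd$ is smooth with values in $L^\infty$. The linear form $u\mapsto\int(A-\mu_\omega(A))u\,d\mu_\omega$ on $L^\infty_{\K_s}/\mathbb C$ therefore depends smoothly on $\omega$, and \eqref{eq:var} gives the result. \qed

\begin{thebibliography}{99}
\small

\bibitem{ABP} D.~E. Aleksandrova, V.~I. Bogachev and A.~Yu. Pilipenko, On the convergence of induced measures in variation, \emph{Sb. Math.} 190 (1999).

\bibitem{ATW} M. Arnaudon, A. Thalmaier and F.-Y. Wang, Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below, \emph{Bull. Sci. Math.} 130 (2006).

\bibitem{AR} S. Artemova and S. Redon, Adaptively restrained particle simulations, \emph{Phys. Rev. Lett.} 109 (2012).

\bibitem{BS} G. Brigati and G. Stoltz, How to construct explicit decay rates for kinetic Fokker--Planck equations?, arXiv:2302.14506.

\bibitem{CHSG} E. Camrud, D.~P. Herzog, G. Stoltz and M. Gordina, Weighted $L^2$-contractivity of Langevin dynamics with singular potentials, \emph{Nonlinearity} 35 (2022).

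\bibitem{CGP} Z.-Q. Chen, M. Grothaus and O. Pfohl, Hypocoercivity for Hamiltonian diffusions with singular drift, arXiv:2607.02777.

\bibitem{DNT} M.~H. Duong, H.~D. Nguyen and W. Tao, Ergodicity and asymptotic limits for Langevin interacting systems with singular forces and multiplicative noises, arXiv:2601.04974.

\bibitem{Grigoryan} A. Grigor'yan, \emph{Heat Kernel and Analysis on Manifolds}, AMS/International Press, 2009.

\bibitem{GMM} M.~P. Gualdani, S. Mischler and C. Mouhot, Factorization for non-symmetric operators and exponential H-theorem, arXiv:1006.5523.

\bibitem{GW} A. Guillin and F.-Y. Wang, Degenerate Fokker--Planck equations: Bismut formula, gradient estimate and Harnack inequality, \emph{J. Differential Equations} 253 (2012).

\bibitem{Hennion} H. Hennion, Quasi-compactness and absolutely continuous kernels, applications to Markov chains, arXiv:math/0606680.

\bibitem{HM} D.~P. Herzog and J.~C. Mattingly, Ergodicity and Lyapunov functions for Langevin dynamics with singular potentials, \emph{Comm. Pure Appl. Math.} 72 (2019); arXiv:1711.02250.

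\bibitem{KM} I. Kontoyiannis and S.~P. Meyn, Geometric ergodicity and the spectral gap of non-reversible Markov chains, \emph{Probab. Theory Related Fields} 154 (2012).

\bibitem{Kopec} M. Kopec, Weak backward error analysis for Langevin process, \emph{BIT Numer. Math.} 55 (2015).

\bibitem{Kulik} A.~M. Kulik, Exponential ergodicity of the solutions to SDE's with a jump noise, \emph{Stochastic Process. Appl.} 119 (2009).

\bibitem{MM} S. Mischler and C. Mouhot, Exponential stability of slowly decaying solutions to the kinetic Fokker--Planck equation, \emph{Arch. Ration. Mech. Anal.} 221 (2016).

\bibitem{Moser} J. Moser, A Harnack inequality for parabolic differential equations, \emph{Comm. Pure Appl. Math.} 17 (1964).

\bibitem{Nussbaum} R.~D. Nussbaum, The radius of the essential spectrum, \emph{Duke Math. J.} 37 (1970).

\bibitem{RST} S. Redon, G. Stoltz and Z. Trstanova, Error analysis of modified Langevin dynamics, \emph{J. Stat. Phys.} 164 (2016); we refer to the version arXiv:1601.07411.

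\bibitem{ST} G. Stoltz and Z. Trstanova, Langevin dynamics with general kinetic energies, \emph{Multiscale Model. Simul.} 16 (2018); arXiv:1609.02891.

\bibitem{Talay} D. Talay, Stochastic Hamiltonian systems: exponential convergence to the invariant measure, and discretization by the implicit Euler scheme, \emph{Markov Process. Related Fields} 8 (2002).

\bibitem{Wu} L. Wu, Essential spectral radius for Markov semigroups (I): discrete time case, \emph{Probab. Theory Related Fields} 128 (2004).

\bibitem{YZ} X. Ye and Z. Zhang, Semigroup Hessian estimates for underdamped Langevin dynamics, arXiv:2611.26930.

\end{thebibliography}

\end{document}
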